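# Nearly Matching Winnow on Pairwise Products in Deterministic Subquadratic Time, at Any Fixed Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplicative updates learn a linear function of the $n=N^2$ products $a_ib_j$ of two vectors $\mathbf a,\mathbf b\in[-1,1]^N$ with bounds logarithmic in $n$. They spend order $n$ operations on a trial that is described by $2N$ numbers. We show that this cost is avoidable, with no distributional assumption.

For every fixed $\ell_1$ margin $\gamma$ and every $\varepsilon>0$, a deterministic algorithm makes at most $(2+\varepsilon)\ln(4n)/\gamma^2$ mistakes using $O(n^{1-c})$ arithmetic operations per trial, where $c=c(\gamma,\varepsilon)>0$. For $T$ arbitrary trials with bounded outcomes and any fixed $\kappa\in(0,1)$, it has absolute loss regret $O(\|\mathbf u\|_1T^{(1+\kappa)/2}\sqrt{\ln(nT)}+1)$ against every weight vector $\mathbf u$, using $O(T^2n^{1-\kappa/15})$ operations per trial. There is a corresponding bound for square loss. For even $k$, it follows that $k$-juntas on $d$ variables can be learned deterministically with $2^{O(k)}\ln d$ mistakes and $2^{O(k)}d^{0.94k}$ operations per trial. Under the Online Matrix-Vector conjecture, some restriction on $T$ is necessary for regression. The algorithm combines a linear multiplicative update with fast rectangular matrix multiplication.

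## 1. Introduction

This paper presents an online algorithm that has nearly the guarantees of Winnow (Littlestone, 1988) and Exponentiated Gradient, or EG (Kivinen & Warmuth, 1997), while leaving most of its weights untouched. It applies when the inputs are all the pairwise products of two vectors. Quadratic expansions have this form, and so does the polynomial expansion of any even degree.

For such expansions there have been two standard choices. Additive updates can use a kernel, but they can make $\Omega(n)$ mistakes when only one of the $n$ inputs is relevant (Kivinen et al., 1997). Multiplicative updates make $O(\ln n)$ mistakes, but they process all $n$ weights. Bylander (2011) made multiplicative updates cheaper by replacing the exponential with a polynomial, which saves a constant factor. We ask whether polynomial updates can save a power of $n$.

They can, for classification at any fixed margin and for regression over moderately many trials. We start from Bylander's linear multiplicative update (LMU). It has no normalization, so a weight can stay idle and join later. Also, the sum of its weights is determined by its own predictions and errors, so few weights can be large. We cut the $N\times N$ array of inputs into tiles and give each tile one LMU weight. The input to that weight comes from two polynomials, which can be evaluated for all tiles by matrix multiplication. Individual weights are used only in the few tiles whose weight becomes large. The results are asymptotic, and we make no claim of practical speed.

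Earlier work simulates multiplicative updates on special feature sets, such as boxes (Maass & Warmuth, 1998) and paths (Takimoto & Warmuth, 2003). Khardon et al. (2005) showed that simulating Winnow over all monotone conjunctions is #P-hard. Hazan and Koren (2016) obtain sublinear time when given an optimization oracle, and Section 4 borrows their use of a random sample of experts. We know of no earlier online algorithm with bounds logarithmic in $n$ and cost $n^{1-\Omega(1)}$ on arbitrary product instances.

Summing powers of inner products over groups by matrix multiplication is Valiant's (2015) method for finding a correlated pair of vectors. It was developed by Karppa et al. (2018), and deterministic versions are due to Karppa et al. (2020) and Alman (2019). Our Lemma 10 is the expansion used by Alman. These algorithms need random data, or a promise that few pairs are correlated. For closest pair on worst-case data in dimension $K\ln N$, the algorithm of Alman et al. (2016) saves only $1/\mathrm{poly}(K)$ in the exponent. For random data the saving is of order $\ln\ln K/\ln K$ (Alman et al., 2025). We obtain the latter saving on worst-case data, because the learner's own predictions enforce the promise.

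The online tools we use are known individually. The linear update was studied for experts by Cesa-Bianchi et al. (2007), and with several learning rates by Gaillard et al. (2014). Treating the sum of weights as a gambler's wealth follows Vovk et al. (2005) and Orabona and Pál (2016). Inside a tile we use the potential of the $p$-norm algorithm (Grove et al., 2001; Gentile, 2003). The new step is to let a tile's weight decide when the tile is expanded, so that one identity bounds both the loss and the running time.

## 2. Preliminaries

Let $N\ge2$ and $n=N^2$. The *instance* on trial $t$ is a pair $\mathbf a_t,\mathbf b_t\in[-1,1]^N$. It represents the vector $\mathbf x_t$ of $n$ *inputs* $x_{t,ij}=a_{t,i}b_{t,j}$. The algorithm predicts $\widehat y_t\in\mathbb R$ and then receives a loss function $f_t$.

A loss function is *admissible* if it is nonnegative, convex and 1-Lipschitz, with $f_t(0)\le1$. Examples are the absolute loss $|y_t-\widehat y|$ with $y_t\in[-1,1]$ and the hinge loss $\max(0,1-y_t\widehat y)$ with $y_t=\pm1$. For $\mathbf u\in\mathbb R^n$, define

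$$\mathrm{Regret}(\mathbf u)=\sum_t\big(f_t(\widehat y_t)-f_t(\mathbf u\cdot\mathbf x_t)\big).$$

Let $-\delta_t$ be a subgradient of $f_t$ at $\widehat y_t$, and let $\mathbf S_t=\sum_{s\le t}\delta_s\mathbf x_s$. Then $|\delta_t|\le1$, and convexity gives

$$\delta_t\widehat y_t\le f_t(0)-f_t(\widehat y_t)\le1,\qquad \mathrm{Regret}(\mathbf u)\le\mathbf u\cdot\mathbf S_T-\sum_t\delta_t\widehat y_t.\tag{1}$$

We count arithmetic operations, comparisons and roots on real numbers. Only one root is taken per tile per trial. The notation $\widetilde O$ hides factors polylogarithmic in $n$ and $T$, and constants may depend on $\kappa$.

Let $M(m,D)$ be the cost of multiplying an $m\times D$ matrix by a $D\times m$ matrix. We use three published bounds.

- **(M1)** If $D\le m^{0.1}$, then $M(m,D)\le m^2\,\mathrm{polylog}\,m$ (Coppersmith, 1982; see Williams, 2014).
- **(M2)** If $D\le m^{0.3}$, then $M(m,D)=O(m^{2+\beta})$ for every $\beta>0$ (Le Gall, 2012).
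- **(M3)** $M(m,m)=O(m^{2.4})$ (Coppersmith & Winograd, 1990).

## 3. Tiled Multiplicative Update

The Tiled Multiplicative Update (TMU) splits the rows into $m=\lceil N/g\rceil$ groups of size at most $g$, and does the same for the columns. A *tile* $B=I\times J$ is a row group times a column group.

Every tile starts *closed*, and a closed tile has a single active weight $v_B$. When the tile is *opened*, $v_B$ is frozen and the individual weights $w^\pm_{ij}$ in the tile become active. Individual weights are not stored before then, and $\mathbf S_t$ is never stored.

---

**Algorithm 1** TMU

**Input:** even degree $p\ge2$, group size $g$ with $2\le g\le N$, numbers $V$ and $W$

Set $\Lambda=\ln(2nW)$, $\lambda=2\ln g$, $G=g^{2/p}$, $\theta=G\sqrt{pV/2}$

Set $\eta=\sqrt{2\Lambda/V}$ and $\eta'=\sqrt{2\lambda/V}$

The initial weights are $v_B=1/m^2$ and $w^+_{ij}=w^-_{ij}=1/(2n)$

**for** $t=1,2,\dots$ **do**

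1. Receive $\mathbf a_t,\mathbf b_t$. For each closed tile $B$, compute
$$P_B=\sum_{ij\in B}S_{t-1,ij}^{\,p},\qquad Q_B=\sum_{ij\in B}S_{t-1,ij}^{\,p-1}x_{t,ij},\qquad h_{t,B}=\frac{Q_B}{G(\theta^p+P_B)^{1-1/p}}.$$
2. Predict
$$\widehat y_t=\eta'\sum_{B\text{ closed}}v_Bh_{t,B}+\eta\sum_{B\text{ open}}\ \sum_{ij\in B}(w^+_{ij}-w^-_{ij})x_{t,ij}.$$
3. Receive $\delta_t$. In closed tiles, multiply $v_B$ by $1+\eta'\delta_th_{t,B}$. In open tiles, multiply $w^\pm_{ij}$ by $1\pm\eta\delta_tx_{t,ij}$.
4. Open every closed tile with $v_B>g^2/m^2$.

**end for**

---

Here $V$ is a bound on $\sum_t\delta_t^2$ and $W$ is a bound on the sum of the weights. The choices $V=T$ and $W=T+2$ are always valid bounds, so no parameter depends on $\mathbf u$. The two parts of the next theorem correspond to two choices of $p$ and $g$.

**Theorem 1** *Let $T\ge\ln n$ be given, and put $\Lambda=\ln(2n(T+2))$, $K=T/\ln n$ and $L=3+\ln K$. Each of the following is achieved by a deterministic algorithm, on every sequence of at most $T$ trials with admissible losses and for all $\mathbf u\in\mathbb R^n$ at once.*

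*(A) For any $\varepsilon\in(0,1]$,*

$$\mathrm{Regret}(\mathbf u)\le(1+\varepsilon)\|\mathbf u\|_1\sqrt{2T\Lambda}+2,$$

*with $\widetilde O(Tn^{1-\sigma})$ operations per trial, where $\sigma=\varepsilon^2\ln L/(800L)$.*

*(B) For any fixed $\kappa\in(0,1)$,*

$$\mathrm{Regret}(\mathbf u)\le O\big(\|\mathbf u\|_1K^{\kappa/2}\sqrt{T\Lambda}\big)+2,$$

*with $O(T^2n^{1-\kappa/15})$ operations per trial.*

For comparison, EG has regret $U\sqrt{2T\ln(2n)}$ when it is told a bound $U$ on $\|\mathbf u\|_1$ (see Cesa-Bianchi & Lugosi, 2006). Part (A) nearly retains even the leading constant. Its saving is a power of $n$ when $T=O(\ln n)$, which is enough trials to reach any fixed regret per trial against a fixed $U$. Part (B) gives up an arbitrarily small power of $T$ in the regret, and its exponent of $n$ does not depend on $T$. Both algorithms are deterministic, so the trials may be chosen with full knowledge of their state.

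**Theorem 2** *Let $T,\Lambda,K$ be as in Theorem 1, and let all outcomes $y_t$ lie in $[-1,1]$. With the cost per trial of part (B), a deterministic algorithm has total square loss at most*

$$(1+c)\sum_t(y_t-\mathbf u\cdot\mathbf x_t)^2+O\!\left(\frac{(1+K^\kappa\|\mathbf u\|_1^2)\,\Lambda}{c}\right)$$

*on every sequence of at most $T$ trials, for all $\mathbf u$ and all $c\in(0,1]$ at once. With the cost of part (A), the same bound holds without the factor $K^\kappa$.*

This bound has the form of the square loss bounds for EG and LMU. It needs no tuning to $\|\mathbf u\|_1$ or $c$.

## 4. Long Trial Sequences

Restarting the algorithm of part (B) every $\lceil n^{\kappa/60}\rceil$ trials removes $T$ from its cost. For $\kappa\le1/2$ and every $T\ge\ln n$, adding the bounds for the separate runs gives $O(n^{1-\kappa/30})$ operations per trial and

$$\mathrm{Regret}(\mathbf u)=O\!\Big((1+\|\mathbf u\|_1)\big(T^{(1+\kappa)/2}+Tn^{-\kappa/240}\big)\sqrt{\ln n}\Big).\tag{2}$$

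With randomization, the regret of EG can be kept up to a constant factor on polynomially long sequences.

**Theorem 3** *Let $\ln n\le T\le n^{0.6}$, and let a sequence of $T$ trials with absolute or hinge loss be fixed in advance. A randomized algorithm has $\mathrm{Regret}(\mathbf u)\le3\|\mathbf u\|_1\sqrt{2T\Lambda}+2$ for all $\mathbf u$, with $\Lambda$ as in Theorem 1. Its expected amortized cost per trial is $O(n/T^{0.3})$. Using the cheaper of this algorithm and Theorem 1(A), the cost is at most $n\exp(-\Omega(\sqrt{\ln n\,\ln\ln n}))$ throughout this range of $T$.*

The next theorem gives evidence that the second term of (2) cannot be dropped. It places no restriction on the form of the predictions.

**Theorem 4** *Let $c,\beta,C>0$. Suppose that, for all $N$ and $T$, a possibly randomized word-RAM algorithm takes polynomial time to initialize and $O(n^{1-c})$ time per trial. Suppose also that its expected absolute loss regret is at most $n^CT^{1-\beta}$ on every fixed sequence, against every $\mathbf u$ with $\|\mathbf u\|_1\le1$. Then the Online Matrix-Vector conjecture of Henzinger et al. (2015) is false.*

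## 5. Classification

A sequence with labels $y_t=\pm1$ has *margin* $\gamma\in(0,1]$ if some $\mathbf u$ with $\|\mathbf u\|_1\le1$ satisfies $y_t\,\mathbf u\cdot\mathbf x_t\ge\gamma$ for all $t$. The standard mistake bound for normalized Winnow is $2\ln(2n)/\gamma^2$.

We predict $+1$ exactly when $\widehat y_t>0$, and we discard every trial that is classified correctly. Only mistakes are stored, so the length of the sequence no longer matters.

**Theorem 5** *Given $\gamma$, each of the following is achieved deterministically on every sequence with margin $\gamma$, of any length.*

*(A) For any $\varepsilon\in(0,1]$, there are at most $2(1+\varepsilon)^2\ln(4n)/\gamma^2$ mistakes. The cost per trial is $n^{1-\Omega(\varepsilon^2\ln\Gamma/\Gamma)}\,\mathrm{polylog}(n/\gamma)$, where $\Gamma=3+\ln(1/\gamma)$.*

*(B) For any fixed $\kappa\in(0,1)$, there are $O(\gamma^{-2/(1-\kappa)}\ln n)$ mistakes. The cost per trial is $O(\gamma^{-2/(1-\kappa)}n^{1-\kappa/15})$.*

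A *$k$-junta* is a function from $\{-1,1\}^d$ to $\{-1,1\}$ that depends on at most $k$ of its variables.

**Corollary 6** *For even $k$, a deterministic algorithm makes $O(2^{10k}k\ln(d+1))$ mistakes on every sequence labeled by a $k$-junta, using $O(2^{10k}(d+1)^{0.94k})$ operations per trial.*

Mossel et al. (2004) and Valiant (2015) beat the cost $d^k$ of exhaustive search with smaller exponents, but they require uniformly random examples. Corollary 6 allows adversarial examples. In general, efficient mistake-bound learning is harder than even distribution-free PAC learning, if one-way functions exist (Blum, 1994).

## 6. Conclusion

On product inputs, nearly the guarantees of multiplicative updates can be had without processing every weight. At a fixed margin, a power of $n$ can be saved for a factor arbitrarily close to 1 in the mistake bound. If the bound may grow by a small power of $1/\gamma$, the exponent saved does not depend on $\gamma$. We have not determined whether $O(\ln n/\gamma^2)$ mistakes are possible with an exponent below 1 that is independent of $\gamma$. It is also open whether a similar saving is possible without fast matrix multiplication.

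## A. Appendix: Proofs

### A.1. Lemmas

Lemma 7 turns a bound on an LMU weight into a bound on the sum of its inputs.

**Lemma 7** *Let $\mu>0$ and $\eta=\sqrt{2\mu/V}<1$. Let $z_1,\dots,z_t\in[-1,1]$ satisfy $\prod_s(1+\eta z_s)\le e^\mu$.*

*(i) If $V$ is an integer and $t\le V$, then $\sum_sz_s\le\sqrt{2\mu V}$.*

*(ii) If $V\ge8\mu$ and $\sum_sz_s^2\le V$, then $\sum_sz_s\le\frac32\sqrt{2\mu V}$.*

**Proof:** For (i), pad the sequence with zeros to length $V$, and let $\bar z$ be its mean. By concavity, on $[-1,1]$,

$$\ln(1+\eta z)\ge\psi(z):=\tfrac{1+z}2\ln(1+\eta)+\tfrac{1-z}2\ln(1-\eta).$$

The function $\psi$ is affine and strictly increasing, and $\psi(\eta)=\sum_{k\ge1}\eta^{2k}/(2k(2k-1))\ge\eta^2/2$. Hence $\psi(\bar z)\le\mu/V=\eta^2/2\le\psi(\eta)$. So $\bar z\le\eta$, which is the claim.

For (ii), we have $\eta\le1/2$. Since $\ln(1+r)\ge r-r^2$ for $r\ge-1/2$, we get $\eta\sum_sz_s\le\mu+\eta^2V=3\mu$. ∎

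Lemma 8 shows that the single input $h_{t,B}$ controls every entry of its tile.

**Lemma 8** *We have $|h_{t,B}|\le1$. If $B$ is closed during trials $1,\dots,t$ and $\sum_{s\le t}\delta_s^2\le V$, then*

$$\max_{ij\in B}|S_{t,ij}|\le G\sqrt{2pV}+G\sum_{s\le t}\delta_sh_{s,B}.$$

**Proof:** Restrict all vectors to $B$, and let $\Phi(\mathbf S)=(\theta^p+\|\mathbf S\|_p^p)^{1/p}$. The tile has at most $g^2$ entries, so $\|\mathbf x\|_p\le G$. Put $\mathbf R=\mathbf S+r\mathbf x$ and $\phi(r)=\Phi(\mathbf R)$. Because $p$ is even,

$$\phi'=\frac{\sum R_{ij}^{p-1}x_{ij}}{\phi^{p-1}},\qquad \phi''=(p-1)\left(\frac{\sum R_{ij}^{p-2}x_{ij}^2}{\phi^{p-1}}-\frac{(\phi')^2}{\phi}\right).$$

Hölder's inequality and $\phi\ge\max(\theta,\|\mathbf R\|_p)$ give $|\phi'|\le G$ and $\phi''\le pG^2/\theta$.

For $\mathbf S=\mathbf S_{s-1}$ and $\mathbf x=\mathbf x_s$ we have $\phi'(0)=Gh_{s,B}$. This proves the first claim. Taylor's theorem gives

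$$\Phi(\mathbf S_s)\le\Phi(\mathbf S_{s-1})+G\delta_sh_{s,B}+\frac{pG^2\delta_s^2}{2\theta}.$$

Sum over $s$, and use $\Phi(\mathbf 0)=\theta$, $\ \theta+pG^2V/(2\theta)=G\sqrt{2pV}$, and $\|\mathbf S\|_\infty\le\Phi(\mathbf S)$. ∎

Let $Z_t$ be the sum of all weights $v_B$ and $w^\pm_{ij}$ after trial $t$, including the idle and frozen ones. Comparing steps 2 and 3 gives

$$Z_t=2+\sum_{s\le t}\delta_s\widehat y_s.\tag{3}$$

By (1), $Z_t\le t+2$. Call a run of at most $T$ trials *valid* if $Z_t\le W$ throughout and one of the following holds:

- $V=T>2\Lambda$, in which case we put $C=1$;
- $V\ge8\Lambda$ and $\sum_t\delta_t^2\le V$, in which case we put $C=3/2$.

Lemma 9 uses (3) to bound both the number of active weights and the regret.

**Lemma 9** *In a valid run, the open tiles contain at most $Wm^2$ entries. After every trial $t$,*

$$\|\mathbf S_t\|_\infty\le C\sqrt{2V}\Big(\sqrt\Lambda+G\sqrt p+G\sqrt\lambda\Big)+1,$$

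*and the regret so far is at most $\|\mathbf u\|_1\|\mathbf S_t\|_\infty+2$.*

**Proof:** Since $g\le N$, we have $\lambda\le\Lambda$ and $\eta'\le\eta<1$. All weights are therefore positive. The regret bound follows from (1), (3) and $Z_t>0$.

Each open tile has a frozen weight greater than $g^2/m^2$. These weights sum to at most $W$, so there are at most $Wm^2/g^2$ open tiles. Each has at most $g^2$ entries.

Fix an entry $ij$ in a tile $B$. Let $\tau\le t$ be the last trial during which $B$ was closed. At the start of that trial $v_B\le g^2/m^2$, so

$$\prod_{s<\tau}(1+\eta'\delta_sh_{s,B})\le g^2=e^\lambda.$$

Lemmas 7 and 8 give $|S_{\tau-1,ij}|\le G\sqrt{2pV}+CG\sqrt{2\lambda V}$. Trial $\tau$ adds at most 1.

The weights $w_{ij}^\pm$ start at $1/(2n)$ and never exceed $W$. For both signs, therefore,

$$\prod_{\tau<s\le t}(1\pm\eta\delta_sx_{s,ij})\le2nW=e^\Lambda.$$

By Lemma 7, the trials after $\tau$ add at most $C\sqrt{2\Lambda V}$ in absolute value. ∎

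Lemma 10 evaluates all the tiles together.

**Lemma 10** *Let $D=\binom{T+p}{p}$. Each trial of a valid run takes $O(ND+M(m,D)+Wm^2)$ operations.*

**Proof:** Store the past instances and the numbers $\delta_s$. For a multi-index $\alpha=(\alpha_1,\dots,\alpha_t)$, write $a_i^\alpha=\prod_sa_{s,i}^{\alpha_s}$, and define $b_j^\alpha$ and $\delta^\alpha$ in the same way. Let $e_t$ be the $t$-th unit multi-index. For $B=I\times J$, the multinomial theorem gives

$$P_B=\sum_{|\alpha|=p,\ \alpha_t=0}\frac{p!}{\alpha!}\,\delta^\alpha\Big(\sum_{i\in I}a_i^\alpha\Big)\Big(\sum_{j\in J}b_j^\alpha\Big),$$

$$Q_B=\sum_{|\alpha|=p-1,\ \alpha_t=0}\frac{(p-1)!}{\alpha!}\,\delta^\alpha\Big(\sum_{i\in I}a_i^{\alpha+e_t}\Big)\Big(\sum_{j\in J}b_j^{\alpha+e_t}\Big).$$

There are at most $D$ multi-indices of degree at most $p$. Each monomial, and each value $\delta^\alpha/\alpha!$, is obtained from one of lower degree in $O(1)$ operations. So the coefficients and the sums in parentheses take $O(ND)$ operations in total.

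Each of the arrays $(P_B)$ and $(Q_B)$ is now the product of an $m\times D$ and a $D\times m$ matrix. By Lemma 9, the rest of the trial takes $O(Wm^2)$ operations. ∎

Lemma 11 chooses the degree and the group size.

**Lemma 11** *Let $T\ge\ln n$ and $W\ge2$, with $K,L,\sigma$ as in Theorem 1. The tiling can be chosen so that every valid run satisfies (A), or so that every valid run satisfies (B):*

*(A) $\|\mathbf S_t\|_\infty\le C(1+\varepsilon)\sqrt{2V\Lambda}$, at cost $\widetilde O(Wn^{1-\sigma})$ per trial.*

*(B) $\|\mathbf S_t\|_\infty=O(K^{\kappa/2}\sqrt{V\Lambda})$, at cost $O(WKn^{1-\kappa/15})$ per trial.*

**Proof:** Write $\ell=\ln n$. For numbers $x\in(0,1]$ and $H>1$ given below, let $p$ be the largest even integer at most $x\ell$, and let $g=\lfloor H^{p/2}\rfloor$. Then $\frac12H^{x\ell/2-1}\le g\le H^{x\ell/2}$. Both choices below have $x\ln H<1$, so $g\le N$ and

$$n^{(1-x\ln H)/2}\le m,\qquad m^2\le4n/g^2\le16H^2n^{1-x\ln H}.\tag{4}$$

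If $g=1$, we open all tiles before the first trial and skip step 1. The cost is $O(n)=O(m^2)$, which meets both cost bounds by (4). The last paragraph of the proof of Lemma 9 gives $\|\mathbf S_t\|_\infty\le C\sqrt{2V\Lambda}$, and that lemma's regret bound is unchanged.

Now assume $g\ge2$, so that $p\ge2$. Then $G\le H$ and $\lambda\le p\ln H$. The function $(2eT/p)^p$ increases for $p\le T$, and $p\le x\ell\le T$. Hence

$$D\le(2eT/p)^p\le n^{x\ln(2eK/x)}.\tag{5}$$

*(A)* Put $c=\varepsilon^2/200$, $x=c/L$ and $H=L^{1/4}$, so that $x\ln H=\sigma$. Using $\ln L\le\sqrt L$,

$$G(\sqrt p+\sqrt\lambda)\le\sqrt{c\ell}\,L^{-1/4}\big(1+\tfrac12\sqrt{\ln L}\big)\le\tfrac32\sqrt{c\ell}\le\tfrac\varepsilon2\sqrt\Lambda.$$

Also, $p\ge2$ forces $\varepsilon^2\ell\ge400$, so $1\le\frac\varepsilon2\sqrt{2V\Lambda}$. Lemma 9 now gives the bound on $\mathbf S_t$.

Since $\ln(2eK)\le L$, the exponent in (5) is at most $c(2+\ln(1/c))<0.04$. By (4), $m\ge n^{0.49}$, so $D\le m^{0.1}$. Lemma 10, (M1) and (4) give the cost.

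*(B)* For a large absolute constant $K_0\ge2e$, put $x=0.135/\ln(K_0K)$ and $H=(K_0K)^{\kappa/2}$. Then $x\ln H=0.0675\kappa$, and both $p$ and $\lambda$ are at most $\ell$. Lemma 9 gives the bound on $\mathbf S_t$.

The exponent in (5) is at most $0.135+x\ln(1/x)$, which is at most $0.139$ when $K_0$ is large enough. By (4), $m\ge n^{0.466}$, so $D\le m^{0.3}$. Also $m^2=O(Kn^{1-0.0675\kappa})$ and $ND\le n^{0.639}$. Apply Lemma 10 and (M2) with $\beta=\kappa/1000$. The cost follows because $m^\beta\le n^{0.0005\kappa}$ and $0.067>1/15$. ∎

### A.2. Proof of Theorem 1: Regret Bounds

If $T\le2\Lambda$, always predict 0. The regret is then at most $\|\mathbf u\|_1T\le\|\mathbf u\|_1\sqrt{2T\Lambda}$.

Otherwise run TMU with $V=T$ and $W=T+2$. This run is valid by (1) and (3). Lemmas 9 and 11 give both parts, since $WK=O(T^2)$. ∎

### A.3. Proof of Theorem 2: Square Loss

Let $f_t(r)=(y_t-r)^2/4$ on $[-1,1]$, extended outside this interval by its tangent lines at $\pm1$. This loss is admissible. Write $[r]$ for $r$ clipped to $[-1,1]$. Then

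$$(y_t-[r])^2\le4f_t(r)\le(y_t-r)^2.$$

Run TMU on the losses $f_t$ and output $[\widehat y_t]$. We have $\delta_t=(y_t-[\widehat y_t])/2$, so the total square loss is $E=4\sum_t\delta_t^2$.

Divide the trials into phases $j=0,1,\dots$. Phase $j$ uses a fresh copy of TMU with $W=T+2$ and $V_j=2^{j+3}\Lambda$. It ends as soon as its sum of $\delta_t^2$ exceeds $V_j-1$. Each phase is therefore a valid run.

Let $J$ be the last phase. If $J\ge1$, then $E/4>V_{J-1}-1\ge V_J/4$. So in all cases $V_J\le8\Lambda+E$. Since $E\le4T$, there are $O(\Lambda)$ phases.

Let $A=1$ for part (A) and $A=K^{\kappa/2}$ for part (B). Add the bounds of Lemmas 9 and 11 over the phases, using $\sum_j\sqrt{V_j}\le4\sqrt{V_J}$:

$$E\le\sum_t(y_t-\mathbf u\cdot\mathbf x_t)^2+O\Big(A\|\mathbf u\|_1\sqrt{\Lambda E}+A\|\mathbf u\|_1\Lambda+\Lambda\Big).$$

By the arithmetic-geometric mean inequality, the last expression is at most

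$$\frac{c}{1+c}E+O\!\left(\frac{(1+A^2\|\mathbf u\|_1^2)\Lambda}{c}\right).$$

Solving for $E$ proves the theorem. ∎

### A.4. Proof of Theorem 3: Randomized Bound

As in A.2, we may assume $T>2\Lambda$. Put $R=\sqrt{2T\Lambda}$, $b=\lceil\sqrt T\rceil$ and $\pi=T^{-0.3}$. Choose subgradients so that $\delta_t\in\{-1,0,1\}$.

Use only the weights $w^\pm_{ij}$, with $\eta=\sqrt{2\Lambda/T}$, and open entries individually. Initially, open each entry independently with probability $\pi$. After every $b$ trials, bring $\mathbf S_t$ up to date with one matrix product, and open every entry with $|S_{t,ij}|>R$.

*Regret.* The sum of the weights is $1+\sum_s\delta_s\widehat y_s\le T+2$. By Lemma 7, an entry of $\mathbf S_t$ stays within $R$ of its value when it was opened. Up to that time, its absolute value is at most $R+b$. Thus $\|\mathbf S_T\|_\infty\le2R+b\le3R$, and (1) gives the regret bound.

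*Cost.* Split each $N\times b\times N$ product into $b\times b$ blocks. By (M3), it takes $O(nb^{0.4})$ operations, which is $O(n/T^{0.3})$ per trial. The initial sample has expected size $\pi n$.

Every entry opened later belongs to

$$F=\{ij:|S_{t,ij}|>R\text{ for some }t\}.$$

No entry of the initial sample belongs to $F$. The instances are fixed, so $F$ is determined by $(\delta_1,\dots,\delta_T)$ and is one of at most $3^T$ fixed sets. The sample misses a fixed set of size at least $q$ with probability at most $e^{-\pi q}$.

Take $q=(T\ln3+\ln n)/\pi=O(T^{1.3})$. A union bound gives $\Pr(|F|\ge q)\le1/n$. So $\mathbb E|F|=O(T^{1.3})$, which is $O(n/T^{0.3})$ for $T\le n^{0.6}$.

For the last claim, let $\xi=\sqrt{\ln n\,\ln\ln n}/100$. If $\ln T\ge\xi$, the cost above is $O(ne^{-0.3\xi})$. Otherwise use Theorem 1(A) with $\varepsilon=1$. Here $3\le L\le\xi+3$, and $\ln L/L$ decreases on this interval. For large $n$,

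$$\sigma\ln n\ge\frac{\ln n\,\ln(\xi+3)}{800(\xi+3)}\ge2\xi,$$

so the cost is $\widetilde O(ne^{-\xi})$. ∎

### A.5. Proof of Theorem 4: Lower Bound

Henzinger et al. (2015) show that their conjecture rules out the following task, for every $c'>0$. After polynomial-time preprocessing of a matrix $A\in\{0,1\}^{N\times N}$, receive $N$ pairs $\mathbf a,\mathbf b\in\{0,1\}^N$ one at a time, and decide for each whether $\mathbf a^\top A\mathbf b>0$. The total query time must be $O(N^{3-c'})$ and the error probability at most $1/3$. We use the learner to perform this task.

Let $q=N^4$ and $Y=n(q+1)^2$. To generate a trial, draw $\mathbf r,\mathbf r'$ independently and uniformly from $\{1,\dots,q\}^N$. The instance is $(\mathbf r,\mathbf r')/(q+1)$, and the outcome is $\mathbf r^\top A\mathbf r'/Y$. The weight vector $A/n$ has norm at most 1 and zero loss.

In preprocessing, choose $\tau$ uniformly from $\{1,\dots,T\}$ and run the learner for $\tau-1$ independent trials. Its expected error on a fresh instance is at most $n^CT^{-\beta}$. Choose $T$, polynomial in $N$, so that this is at most $1/(2YN^3)$. By Markov's inequality, rounding $Y\widehat y$ gives $\mathbf r^\top A\mathbf r'$ except with probability at most $N^{-3}$.

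For a query, draw fresh $\mathbf r,\mathbf r'$ and use

$$\mathbf a^\top A\mathbf b=(\mathbf r+\mathbf a)^\top A(\mathbf r'+\mathbf b)-(\mathbf r+\mathbf a)^\top A\mathbf r'-\mathbf r^\top A(\mathbf r'+\mathbf b)+\mathbf r^\top A\mathbf r'.$$

Obtain each term from one prediction, and undo the learner's memory changes afterward. Each of the four instances is within total variation distance $2N/q$ of a training instance. A query therefore fails with probability at most $12N^{-3}$.

For $N\ge6$, all $N$ answers are correct with probability at least $2/3$. The total query time is $O(N^{3-2c}+N^2)$. ∎

### A.6. Proofs of the Classification Bounds

**Proof of Theorem 5.** Give TMU only the mistaken trials, with the hinge loss. On these trials $\delta_t=y_t$ and $\delta_t\widehat y_t\le0$, so (3) gives $Z_t\le2$. Take $W=2$, so that $\Lambda=\ln(4n)\le2\ln n$. For any integer $V=T>2\Lambda$, the run is valid through the first $T$ mistakes. If $T$ mistakes occur, then

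$$\gamma T\le\mathbf u\cdot\mathbf S_T\le\|\mathbf S_T\|_\infty.\tag{6}$$

For (A), take $T=\lfloor2(1+\varepsilon)^2\Lambda/\gamma^2\rfloor+1$. Then (6) contradicts Lemma 11(A). We have $K=\Theta(\gamma^{-2})$, so $\ln L/L=\Theta(\ln\Gamma/\Gamma)$, which gives the cost.

For (B), Lemma 11(B) and (6) imply $K^{(1-\kappa)/2}\le C'/\gamma$ for a constant $C'$. Take $T=\lceil(C''/\gamma)^{2/(1-\kappa)}\ln n\rceil$ with $C''>\max(C',2)$. Then $T>2\Lambda$, and $T$ mistakes are impossible. Lemma 11(B) gives the cost. ∎

**Proof of Corollary 6.** For $\mathbf z\in\{-1,1\}^d$, let $\mathbf a=\mathbf b=(1,z_1,\dots,z_d)^{\otimes k/2}$. Then $n=(d+1)^k$, and every product of at most $k$ variables occurs among the inputs.

The Fourier expansion of a $k$-junta has at most $2^k$ nonzero coefficients, and their squares sum to 1. Their absolute values therefore sum to at most $2^{k/2}$, so the sequence has margin $2^{-k/2}$. Apply Theorem 5(B) with $\kappa=0.9$. ∎

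## References

Alman, J. An illuminating algorithm for the light bulb problem. In *SOSA*, 2019.

Alman, J., Andoni, A., and Zhang, H. Faster algorithms for average-case orthogonal vectors and closest pair problems. In *SOSA*, 2025.

Alman, J., Chan, T. M., and Williams, R. Polynomial representations of threshold functions and algorithmic applications. In *FOCS*, 2016.

Blum, A. Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM Journal on Computing*, 23, 1994.

Bylander, T. Learning linear functions with quadratic and linear multiplicative updates. In *ICML*, 2011.

Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.

Coppersmith, D. Rapid multiplication of rectangular matrices. *SIAM Journal on Computing*, 11, 1982.

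Coppersmith, D. and Winograd, S. Matrix multiplication via arithmetic progressions. *Journal of Symbolic Computation*, 9, 1990.

Gaillard, P., Stoltz, G., and van Erven, T. A second-order bound with excess losses. In *COLT*, 2014.

Gentile, C. The robustness of the $p$-norm algorithms. *Machine Learning*, 53, 2003.

Grove, A. J., Littlestone, N., and Schuurmans, D. General convergence results for linear discriminant updates. *Machine Learning*, 43, 2001.

Hazan, E. and Koren, T. The computational power of optimization in online learning. In *STOC*, 2016.

Henzinger, M., Krinninger, S., Nanongkai, D., and Saranurak, T. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. In *STOC*, 2015.

Karppa, M., Kaski, P., and Kohonen, J. A faster subquadratic algorithm for finding outlier correlations. *ACM Transactions on Algorithms*, 14, 2018.

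Karppa, M., Kaski, P., Kohonen, J., and Ó Catháin, P. Explicit correlation amplifiers for finding outlier correlations in deterministic subquadratic time. *Algorithmica*, 82, 2020.

Khardon, R., Roth, D., and Servedio, R. A. Efficiency versus convergence of Boolean kernels for on-line learning algorithms. *Journal of Artificial Intelligence Research*, 24, 2005.

Kivinen, J. and Warmuth, M. K. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 132, 1997.

Kivinen, J., Warmuth, M. K., and Auer, P. The Perceptron algorithm versus Winnow: Linear versus logarithmic mistake bounds when few input variables are relevant. *Artificial Intelligence*, 97, 1997.

Le Gall, F. Faster algorithms for rectangular matrix multiplication. In *FOCS*, 2012.

Littlestone, N. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

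Maass, W. and Warmuth, M. K. Efficient learning with virtual threshold gates. *Information and Computation*, 141, 1998.

Mossel, E., O'Donnell, R., and Servedio, R. A. Learning functions of $k$ relevant variables. *Journal of Computer and System Sciences*, 69, 2004.

Orabona, F. and Pál, D. Coin betting and parameter-free online learning. In *NIPS*, 2016.

Takimoto, E. and Warmuth, M. K. Path kernels and multiplicative updates. *Journal of Machine Learning Research*, 4, 2003.

Valiant, G. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM*, 62, 2015.

Vovk, V., Takemura, A., and Shafer, G. Defensive forecasting. In *AISTATS*, 2005.

Williams, R. Nonuniform ACC circuit lower bounds. *Journal of the ACM*, 61, 2014.
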